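# A Phase-Free Programmable CPG with Convex Output Limits for Three or More Joints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A programmable central pattern generator (CPG) turns a desired periodic joint trajectory into a stable limit cycle. Pasandi, Sadeghian, Keshmiri and Pucci designed one that respects position and velocity limits. Their theorem covers only some of the feasible trajectories, uses an internal phase state, and asserts orbital stability in the limit of infinite gain. We strengthen it in two steps. First, under the same limits, an explicit oscillator with a phase state converges globally and exponentially to every strictly feasible $C^3$ periodic trajectory, at every finite gain. Second, and mainly, we remove the phase state and admit any open convex constraint on the output and its first $r\ge2$ derivatives, the highest included. For $n\ge3$ joints, every strictly feasible $C^\infty$ periodic trajectory with an embedded state curve is an exponentially stable limit cycle of a smooth autonomous equation of order $r$ that respects the constraint. The cycle attracts every state from which some bounded motion keeps the constraint with a margin, except for a submanifold of codimension two. This codimension is optimal, even for oscillators with internal states, if stability must hold uniformly in those states. The second result is an existence theorem.

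## I. Introduction

Walking, swimming and rehabilitation exercises repeat one joint trajectory many times. The trajectory is usually optimized offline. A CPG must then lead the robot onto it online without breaking the robot's limits. The instant at which the robot joins the cycle is immaterial, so the natural requirement is orbital stability.

Pasandi et al. [1, Theorem 3] treat $n$ joints with position and velocity limits. Their oscillator has an internal phase $\varphi$, whose initial value is arbitrary, and a phase gain $\gamma$. Their theorem states that the limits hold and that the output converges to the desired curve from every initial condition. It asserts asymptotic stability for $\gamma=0$ and a globally stable limit cycle as $\gamma\to\infty$. Three gaps remain.

(i) In units where both limits are $\pm1$, the desired trajectory $f$ must satisfy
$$|\dot f_i|\le 1-f_i^2 .\tag{1}$$
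For $f_i=0.99\sin\omega t$ this forces $\omega<0.29$, although the limits allow $\omega=1.01$. A saturation is suggested in [1] for the remaining trajectories, without a convergence proof.

(ii) Orbital stability is asserted only in a limit. It is not shown, for any finite gain, that an output starting near the desired curve stays near it whatever the initial phase.

(iii) Limits on acceleration or jerk, and limits that couple several joints, cannot be imposed.

This paper addresses the three gaps.

- **Theorem 1** removes (1) for every $n$, and gives exponential convergence for every finite $\gamma$.
- **Theorem 2** shows that the property in (ii) is incompatible with global convergence. The states that fail to converge must form a set of codimension at most two.
- **Theorem 3**, the main result, attains codimension two with no phase state, under arbitrary open convex limits and on the largest possible domain. It requires $n\ge3$ and a smooth feasible trajectory with an embedded state curve.

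When the highest derivative is bounded, high gain cannot be used to join a local orbital controller to a global one. We instead span the desired cycle by a disc of feasible cycles. We then construct a Lyapunov function, for a global point stabilizer, that is constant on each of these cycles. The two controllers can be joined along this function.

Section II discusses earlier work, and Sections III and IV fix the setting. Sections V and VI present the two oscillators, and Section VII applies the second to a motion library. The proofs are in the appendices.

## II. Related Work

Dynamical movement primitives [2] and morphed oscillators [3] drive the output with an independent phase. The oscillator of [4] computes the phase from the state, for one joint. Guiding vector fields converge globally to closed paths after a virtual coordinate is added [5].

Without an internal state, a diffeomorphic image of the Hopf oscillator converges almost globally to a learned cycle [6]. That system is of first order, so its path cannot stop or cross itself. Second-order dynamics and guaranteed limits are left for future work in [6]. A first-order field can be lifted to a fully actuated second-order system [7], but the lift inherits the restriction on paths. Table I summarizes the closest designs. We know of no earlier almost global result for general periodic trajectories under joint state and input constraints.

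**Table I. Programmable oscillators**

| Design | Phase state | Guaranteed limits | Restriction |
|---|---|---|---|
| [4] | no | position, velocity | one joint |
| [6] | no | none | path does not stop or cross itself |
| [1] | yes | position, velocity | condition (1) |
| Theorem 1 | yes | position, velocity | $C^3$, feasible |
| Theorem 3 | no | any open convex set, any order $r\ge2$ | $n\ge3$; $C^\infty$, feasible, embedded state curve |

Several ingredients are borrowed. Theorem 1 is an elementary barrier backstepping design in the spirit of [8], [9], combined with the gradient phase law of [1]. For systems without internal states, the codimension bound of Theorem 2 goes back to Winfree and Guckenheimer [10].

In Theorem 3, an attracting surface carries the oscillation, as in immersion and invariance [11]. The local step is a transverse linearization [12]. Convex Lyapunov functions for constrained linear systems [13], patching of feedbacks [14] and the convex parametrization of stabilizing gains [15] are standard. The new step is the construction, in Lemmas 3–5, of one Lyapunov function that serves both the point stabilizer and the surface.

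## III. Notations and Definitions

- The output is $y\in\mathbb R^n$. For an order $r\ge2$, put $d=nr$, $x=(y,\dot y,\dots,y^{(r-1)})\in\mathbb R^d$ and $u=y^{(r)}$. Then $\dot x=Ax+Bu$, where $(A,B)$ is the controllable chain of integrators.
- The limits are $(x,u)\in\mathcal K$, where $\mathcal K\subset\mathbb R^{d+n}$ is open and convex.
- The limits of [1] correspond to $r=2$ and $\mathcal K=\mathcal Q\times\mathbb R^n$, where $\mathcal Q=\{y_{\min}<y<y_{\max},\ |\dot y|<\delta\}$ componentwise.
- The desired trajectory $f$ has period $T$. Its state is $q=(f,\dots,f^{(r-1)})$, and its curve is $\Gamma=q(\mathbb R)$. We write $\mathbb T=\mathbb R/T\mathbb Z$.
- $f$ is *feasible* if $(q(t),f^{(r)}(t))\in\mathcal K$ for all $t$.
- $f$ is *simple* if $q$ is injective on $\mathbb T$ and $\dot q\neq0$. The path of a simple $f$ in position space may stop, cross itself or be knotted.
- In estimates, $c$ and $C$ denote positive constants that may change from line to line.

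## IV. Background

### A. Stability of a Periodic Trajectory

For an oscillator with a phase state, one may ask for stability of the *extended cycle* $\hat\Gamma=\{(q(\varphi),\varphi):\varphi\in\mathbb T\}$. This does not control an output that starts on $\Gamma$ with the wrong phase.

We call $\Gamma$ *uniformly orbitally stable* if for every $\varepsilon>0$ there is $\varepsilon'>0$ such that
$$\operatorname{dist}(x(0),\Gamma)<\varepsilon'\ \Longrightarrow\ \operatorname{dist}(x(t),\Gamma)<\varepsilon\quad\text{for all }t\ge0,$$
whatever the initial internal state. Without internal states, this is ordinary orbital stability.

### B. The Largest Possible Domain

A $C^r$ motion $y:[0,\infty)\to\mathbb R^n$ is *safe* if $(x(t),u(t))$ stays in a compact subset of $\mathcal K$. Let $X$ be the set of initial states of safe motions. It is convex. It is also open, since adding a small solution of a stable linear closed loop keeps a motion safe.

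A motion that obeys the limits, and whose $(x,u)$ converges to the curve of a feasible trajectory, is safe. Hence no oscillator can achieve this from a state outside $X$.

For the limits of [1], $X=\mathcal Q$, because the output can brake arbitrarily fast. An acceleration limit $|\ddot y_i|<a_i$ adds the condition that the stopping point $y_i+\dot y_i|\dot y_i|/(2a_i)$ lie strictly within the position limits.

## V. Bounded Output Oscillator with a Phase State

We first keep the limits of [1]. The following quantities are defined joint by joint, with the joint index omitted, $v=\dot y$, and $f$ evaluated at $\varphi$.

Choose a smooth function $b$ on $(y_{\min},y_{\max})$ that equals $1$ on an interval containing the range of $f$ and grows monotonically to $+\infty$ toward each end. Put $\sigma(v)=\delta\tanh^{-1}(v/\delta)$ and
$$\xi=b(y)(y-f),\qquad m=b+b'(y)(y-f),\qquad w=\frac bm\big(f'-\kappa(y-f)\big),$$
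$$\eta=\sigma(v)-\sigma(w),\qquad \alpha=\Big(\int_0^1\sigma'(w+\tau(v-w))\,d\tau\Big)^{-1}.$$
With $H=\frac12\sum_i(\xi_i^2+\eta_i^2)$, the oscillator is
$$\begin{aligned}\dot y&=v,\\ \sigma'(v)\,\dot v&=\sigma'(w)\,(v\,\partial_yw+\partial_\varphi w)-\kappa\eta-m\alpha\xi,\\ \dot\varphi&=1-\gamma\,\partial_\varphi H .\end{aligned}\tag{2}$$

**Theorem 1.** Assume that

- A1.1) $f$ is periodic or constant, of class $C^3$, and $q(t)\in\mathcal Q$ for all $t$;
- A1.2) $0<\kappa\,(y_{\max,i}-y_{\min,i})<\delta_i-\max|f_i'|$ for every $i$;
- A1.3) $\gamma\ge0$.

Then every solution of (2) with $x(0)\in\mathcal Q$ has these properties:

1. It exists for all $t\ge0$, and $x(t)$ stays in a compact subset of $\mathcal Q$.
2. $\|x(t)-q(\varphi(t))\|\le Ce^{-\kappa t}\|x(0)-q(\varphi(0))\|$. The constant $C$ is independent of $\gamma$ and $\varphi(0)$, and is uniform for $x(0)$ in compact subsets of $\mathcal Q$.
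3. $\varphi(t)-t$ converges exponentially, and is constant if $\gamma=0$.

Appendix A contains the proof. Assumption A1.2 holds for all small $\kappa$. Thus $\hat\Gamma$ is globally asymptotically stable for every feasible $C^3$ trajectory and every finite gain.

The next theorem shows what global convergence costs. For a simple $f\in C^{r+1}$, choose $\varrho>0$ so that every $x$ with $\operatorname{dist}(x,\Gamma)<\varrho$ has a unique nearest point $q(\vartheta(x))$ on $\Gamma$. The map $\vartheta$ is continuous.

**Theorem 2.** Let $f\in C^{r+1}$ be feasible and simple. Consider any continuous semiflow on $X\times Z$, where $Z$ is a metric space of internal states.

1. Suppose that $\Gamma$ is uniformly orbitally stable. Then, for each initial internal state, the set of $x(0)$ for which $x(t)$ does not converge to $\Gamma$ has positive $(d-2)$-dimensional Hausdorff measure.
2. Suppose that $Z=\mathbb T$ and that $\hat\Gamma$ is globally asymptotically stable. Then, for each initial phase, some solution with $x(0)\in\Gamma$ reaches distance $\varrho$ from $\Gamma$.

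Appendix B contains the proof. Part 2 applies to (2) and, by the Lyapunov analysis in [1], to the oscillator given there. The distance $\varrho$ depends only on $\Gamma$, so the excursion does not vanish as $\gamma\to\infty$.

## VI. Phase-Free Oscillator with Convex Output Limits

We now consider oscillators whose only states are the output and its derivatives:
$$y^{(r)}=k(y,\dot y,\dots,y^{(r-1)}).\tag{3}$$

**Theorem 3.** Assume that

- A3.1) $n\ge3$, $r\ge2$, and $\mathcal K$ is open and convex;
- A3.2) $f$ is periodic, of class $C^\infty$, feasible and simple.

Then there are a $C^\infty$ map $k:X\to\mathbb R^n$, a number $\lambda>0$, and a $C^\infty$ submanifold $\Sigma\subset X\setminus\Gamma$ of codimension two, closed in $X$, with these properties:

1. Every solution of (3) starting in $X$ exists for all $t\ge0$ and is safe.
2. $f$ is a solution of (3).
3. For every $x(0)\in X\setminus\Sigma$ there is $\Delta\in\mathbb R$ such that
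$$\|x(t)-q(t+\Delta)\|\le Ce^{-\lambda t}\operatorname{dist}(x(0),\Gamma),\qquad t\ge0.\tag{4}$$
The constant $C$ is uniform on compact subsets of $X\setminus\Sigma$. In particular, $\Gamma$ is exponentially orbitally stable.

Appendix C contains the proof.

*Remark 1.* The domain cannot be enlarged, by Section IV-B. The dimension of $\Sigma$ cannot be lowered, by Theorem 2. Feasibility is plainly necessary. So is simplicity, with $T$ the least period of a nonconstant $f$, because solutions of (3) are unique.

*Remark 2.* For the limits of [1] and $n\ge3$, the theorem gives a second-order oscillator on all of $\mathcal Q$, without condition (1). It also covers acceleration and jerk limits, norm bounds across joints, and convex constraints that mix derivatives of different orders.

## VII. Integrated Central Pattern Generator

Under A3.1, let a motion library consist of trajectories satisfying A3.2, and store one map $k$ for each. All these maps share the invariant domain $X$, which does not depend on $f$. A planner may therefore switch between them at any instants, finitely many in each bounded interval, and the limits hold throughout. The state $x$ is continuous across a switch, and there is no phase to initialize. After the last switch, the output converges exponentially to the selected cycle, unless the state at that moment lies on the corresponding set $\Sigma$.

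## VIII. Conclusion

Under position and velocity limits, a phase state gives global exponential convergence to every feasible $C^3$ periodic trajectory. Orbital stability that is independent of the phase forces an exceptional set of codimension at most two. For three or more joints and smooth, feasible, simple trajectories, this is the only loss, under any open convex limits.

Theorem 3 does not cover one or two joints. Its feedback comes from generic choices and partitions of unity rather than from a formula, and its rate $\lambda$ may be small. Efficient computation and experimental validation are not addressed here.

## Appendix A. Proof of Theorem 1

The choice of $b$ gives $b'(y)(y-f)\ge0$, so $m\ge b\ge1$. Then $|w|<\delta$ by A1.2. Hence (2) is well defined and of class $C^1$.

We have $\partial_y\xi=m>0$, and $\xi\to\pm\infty$ at the position limits. So, for each $\varphi$, the triangular map $(y,v)\mapsto(\xi,\eta)$ is a diffeomorphism of $\mathcal Q$ onto $\mathbb R^{2n}$. It is periodic in $\varphi$ and sends $q(\varphi)$ to $0$. Therefore $H$ has compact sublevel sets in $\mathcal Q\times\mathbb T$, and on each of them it is comparable to $\|x-q(\varphi)\|^2$.

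Note that $v-w=\alpha\eta$ and $mw-bf'=-\kappa\xi$. If $\dot\varphi$ were equal to $1$, we would have
$$\dot\xi=-\kappa\xi+m\alpha\eta,\qquad \dot\eta=-\kappa\eta-m\alpha\xi .$$
Along (2), therefore,
$$\dot H=-2\kappa H+(\dot\varphi-1)\,\partial_\varphi H=-2\kappa H-\gamma(\partial_\varphi H)^2 .$$
This proves parts 1 and 2. On a sublevel set $|\partial_\varphi H|\le C\sqrt H$, which gives part 3. ∎

## Appendix B. Proof of Theorem 2

### A. Size of the exceptional set

Fix the initial internal state. Let $\mathcal E$ be the set in question, and suppose that its $(d-2)$-dimensional measure is zero. Take $\varepsilon'\le\varrho$ corresponding to $\varepsilon=\varrho$ in the definition of uniform orbital stability. Since $X$ is convex, $\Gamma$ bounds a Lipschitz disc $\mathcal D$ in $X$.

For $\rho\le1$, the $\rho$-neighborhood of $\mathcal D$ has volume at most $C\rho^{d-2}$. Covering $\mathcal E$ by balls with $\sum\rho_j^{d-2}$ arbitrarily small shows that the difference set $\mathcal E-\mathcal D$ is Lebesgue null. Hence some translate $\mathcal D+a\subset X$ with $\|a\|<\varepsilon'$ misses $\mathcal E$.

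Every solution starting on this translate enters the open $\varepsilon'$-neighborhood of $\Gamma$. By compactness and stability, at some common time all of them lie within distance $\varrho$ of $\Gamma$. The solutions from the boundary loop lie there at all times, so $\vartheta$ still has degree one on the image of that loop. But at the common time this circle map extends over the disc, a contradiction.

### B. Excursions under global convergence

Fix $\varphi(0)$, and suppose that all solutions with $x(0)=q(\tau)$, $\tau\in\mathbb T$, stay at distance less than $\varrho$ from $\Gamma$. The circle maps $\tau\mapsto\vartheta(x(t))-\varphi(t)$ depend continuously on $t$ and have degree one at $t=0$. Asymptotic stability makes convergence to $\hat\Gamma$ uniform on compact sets. So these maps tend uniformly to $0$ and eventually have degree zero, a contradiction. ∎

## Appendix C. Proof of Theorem 3

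Smooth means $C^\infty$. We write $F_k(x)=Ax+Bk(x)$, and call a smooth feedback $k$ *admissible* if $(x,k(x))\in\mathcal K$ on its domain. Pointwise convex combinations of admissible feedbacks are admissible. A vector is *vertical* if it lies in the range of $B$. We use two standard facts.

**(T)** [16] Let $\Psi(a,\cdot):M\to\mathbb R^l$ be a smooth family of maps on a manifold $M$, with a Euclidean parameter $a$. Suppose that $\partial_a\Psi$ is onto at every zero. Then, for almost every $a$, the zeros of $\Psi(a,\cdot)$ form a manifold of dimension $\dim M-l$. There are none if this number is negative.

**(LQ)** [17] If a smooth $T$-periodic linear system is controllable on $[0,T]$, it admits a smooth $T$-periodic linear feedback and a smooth $T$-periodic positive definite quadratic form whose closed-loop derivative is negative definite. The infinite-horizon linear-quadratic regulator provides both.

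### A. A linear core

The mean of $(q,f^{(r)})$ over a period lies in $\mathcal K$ and has the form $(\bar y,0,\dots,0)$. Since $\mathcal K$ is open, we can move $\bar y$ off the curve $f(\mathbb R)$. After a translation of $y$, we may thus assume that $0\in\mathcal K$ and $0\notin\Gamma$.

Let $\omega=2\pi/T$ and $g(t)=\epsilon(\cos\omega t,\sin\omega t,0,\dots,0)$, with $\epsilon>0$ so small that $g$ is feasible. The vector $\zeta=(d/dt+1)^{r-1}y$ is a linear function of $x$, and $\dot\zeta$ equals $u$ plus a linear function of $x$. Let $z$ be the complex multiple of $\zeta_1+i\zeta_2$ that equals $e^{i\omega t}$ along $g$.

Let $u=K_cx$ be the feedback that gives $\dot z=i\omega z$ and $\dot\zeta_j=-\zeta_j$ for $j\ge3$. Its closed loop has the eigenvalues $\pm i\omega$ on the plane $\Pi$ filled by the states of the motions $sg$, $s\ge0$. On $\ker z$ its only eigenvalue is $-1$. Write $x=(z,w)$ according to $\mathbb R^d=\Pi\oplus\ker z$. Choose a Euclidean norm on $\ker z$ with $\frac{d}{dt}|w|_*^2\le-|w|_*^2$.

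Let $Lx$ be the input on the first two joints that adds $z$ to $\dot z$. It depends only on $z$. Put
$$K_0=K_c-\mu L,\qquad V_0=|z|^2+|w|_*^2 .$$
Under $K_0$ we have $\dot V_0\le-2\mu|z|^2-|w|_*^2+C\mu|z||w|_*$. Fix $\mu>0$ so small that this is negative definite.

### B. A point stabilizer on all of $X$

**Lemma 1.** There are an admissible $k_0$ on $X$ and a smooth positive definite $V:X\to[0,\infty)$ with compact sublevel sets, such that $V=V_0$ near $0$ and $\nabla V\cdot F_{k_0}<0$ on $X\setminus\{0\}$.

*Proof.* Let $N$ be the Minkowski functional of $\mathcal K$. The function
$$\ell(\xi)=\max\{0,\ \|\xi\|+(1-N(\xi))^{-1}-2\}$$
is convex on $\mathcal K$, vanishes near $0$, and has compact sublevel sets. For large $M$, the quadratic form
$$\mathcal L(x,u)=-\nabla V_0(x)\cdot(Ax+Bu)+M\|u-K_0x\|^2$$
is positive definite. Taking the infimum over safe motions from $x$, define
$$W(x)=\inf\Big\{\sup_{t\ge0}\ell(x(t),u(t))+\int_0^\infty\mathcal L(x(t),u(t))\,dt\Big\}.$$

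Let $y$ be safe, and let $\chi$ be a compactly supported cutoff equal to $1$ near $0$. For small $\varepsilon$, the motion $\chi(\varepsilon t)y(t)$ is safe, since its $(x,u)$ lies within $O(\varepsilon)$ of a fixed compact convex subset of $\mathcal K$. So $W$ is finite on $X$. It is convex, and hence locally Lipschitz.

A motion of finite cost tends to $0$, so its integral term equals $V_0(x)+M\int\|u-K_0x\|^2dt$. Thus $W\ge V_0$, with equality near $0$.

If $W(x)<R$, some motion from $x$ stays in the compact set $\{\ell\le R\}$. Adding small solutions of the closed loop under $K_0$ shows that $X$ contains a ball about $x$ whose radius depends only on $R$. Together with $W\ge V_0$, this makes the sublevel sets of $W$ compact in $X$.

Fix $x\ne0$. For $0<\tau\le1$, take a motion from $x$ of cost at most $W(x)+\tau^2$. Its tail gives
$$W(x(\tau))\le W(x)+\tau^2-\int_0^\tau\mathcal L\,dt .$$
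Its mean over $[0,\tau]$ lies in the compact convex set $\{\ell\le W(x)+1\}$. Along a sequence $\tau\to0$, these means converge to some $(x,u)\in\mathcal K$. The directional derivative then satisfies $W'(x;Ax+Bu)\le-c\|x\|^2$.

The directional derivative of a finite convex function is jointly upper semicontinuous, and is convex in the direction. Hence the same $u$ is admissible and decreases $W$ near $x$. Near $0$, the feedback $K_0x$ does so. A partition of unity gives an admissible $k_0$ with $W'(x;F_{k_0}(x))<0$ for $x\ne0$.

Finally, let $V=\sum\chi_jW_j$. Here $\{\chi_j\}$ is a locally finite partition of unity with compact supports. The $W_j$ are local mollifications of $W$, except that $W$ itself is used near $0$. Then
$$\nabla V=\sum\chi_j\nabla W_j+\sum(W_j-W)\nabla\chi_j .$$
By upper semicontinuity, sufficiently fine mollifications preserve the strict decrease. They also preserve positivity and the compactness of sublevel sets. ∎

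### C. A disc of feasible cycles

**Lemma 2.** There are $0<s_1<1<s_2$ and a smooth family of feasible $T$-periodic trajectories $f_s$, $0\le s\le s_2$, with states $x_s(\theta)$ and inputs $u_s(\theta)$, such that:

(a) $f_s=sg$ for $s\le s_1$, and $f_1=f$;

(b) the points $x_s(\theta)$ form an embedded closed disc $D\subset X$ with polar coordinates $(s,\omega\theta)$;

(c) the pairs $(x,v)\in D\times\mathbb R^n$ with $Bv\in T_xD$ are covered by countably many smooth images of manifolds of dimension at most two.

*Proof.* Choose $s_1$ so small that the states of $sg$, $s\le s_1$, miss $\Gamma$. Let $\chi$ be smooth with values in $[0,1]$, with $\chi=0$ for $s\le s_1$ and $\chi(1)=1$. Let $\rho$ be smooth and vanish exactly for $s\le s_1$ and $s=1$, with $\rho'(1)\ne0$. Put
$$f_s=s\big(\chi(s)f+(1-\chi(s))g\big)+\rho(s)(a_0+sa_1),$$
where $a=(a_0,a_1)$ is a pair of $\mathbb R^n$-valued $T$-periodic trigonometric polynomials of degree at most $r+1$. Since $\mathcal K$ is open and convex, all $f_s$ are feasible if $s_2-1$ and $a$ are small. Part (a) holds by construction.

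The derivatives of such a polynomial up to order $r$ can be prescribed at any two distinct times. Hence the following are surjective affine functions of $a$:

- $x_s(\theta)-x_{s'}(\theta')$, when $\rho(s)\ne0$ and $(s,\theta)\ne(s',\theta')$;
- $b_1\partial_sx_s+b_2\partial_\theta x_s$, when $\rho(s)\neq0$ and $(b_1,b_2)\ne0$, or when $s=1$ and $b_1\ne0$.

Each depends on at most four other variables, and $d\ge6$. By (T), none of them vanishes for almost every $a$. The remaining cases of injectivity and immersion concern only the flat part $s\le s_1$ and the simple curve $\Gamma$, which are disjoint. This gives (b).

For (c), apply (T) to the first $d-n\ge3$ components of the second expression. For almost every $a$, their zeros form manifolds of dimension at most one. The flat part has no nonzero vertical tangent vectors, because $x\mapsto y$ is injective on $\Pi$. What remains are the pairs with $v=0$ and those with $s=1$, $b_1=0$. Each of these lies in a two-parameter family. ∎

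We write $D[s',s'']$ for the part of $D$ with $s'\le s\le s''$.

### D. A Lyapunov function that is constant on the cycles

**Lemma 3.** The feedback $k_0$ of Lemma 1 can be chosen so that there are $s_0\in(0,s_1)$ and a smooth $h_0:X\to\mathbb R$ with
$$h_0=s^2\ \text{on }D,\qquad h_0=V_0\ \text{near }D[0,s_0],\qquad \nabla h_0\cdot F_{k_0}<0\ \text{on }X\setminus\{0\}.$$

*Proof.* Choose $s_0<s_1/2$ so small that $V=V_0$ near $D[0,2s_0]$ and $V\ge4s_0^2$ on $D[2s_0,s_2]$. Let $\mathcal A=D[s_0,s_2]$. Small perturbations of $k_0$, supported in a fixed compact subset of $X\setminus\{0\}$, preserve Lemma 1 with the same $V$. We make two such perturbations.

*No tangency.* Add to $k_0$ a perturbation that equals a constant $a\in\mathbb R^n$ on $\mathcal A$. There, the new field differs from $\partial_\theta x_s$ by $B(k_0+a-u_s)$. It is therefore tangent to $D$ only if $a=u_s-k_0(x)+v$ for a pair $(x,v)$ in Lemma 2(c). These values of $a$ form a null set, since $n\ge3$. So we may assume that $F_{k_0}$ is nowhere tangent to $\mathcal A$. This property persists under small perturbations.

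*No returns.* A *return* is a triple $(x,x',\tau)\in\mathcal A\times\mathcal A\times(0,\infty)$ such that the flow carries $x$ to $x'$ in time $\tau$. Return times are bounded above, because $V$ decreases at a definite rate on $\{s_0^2\le V\le\max_DV\}$. They are also bounded below. Otherwise the secants $(x'-x)/\tau$ would accumulate at a value of the field tangent to $D$. Both bounds are uniform under small perturbations. Hence the set $\mathcal R$ of returns is compact, and the returns of nearby fields lie near $\mathcal R$.

The orbit segment of a return is an embedded arc, since $V$ is strictly monotone on it. A perturbation of $k_0$ can therefore equal any prescribed smooth function $v(t)$ along it. The resulting variation of the orbit solves
$$\dot e=\big(A+B\,\partial_xk_0\big)e+Bv,\qquad e(0)=0 .$$
This system is feedback equivalent to $(A,B)$, so $e(\tau)$ can take any value.

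By compactness, there is a finite-dimensional family of perturbations for which the endpoint is a submersive function of the parameter, at every triple near $\mathcal R$ and for all small parameters. The triples depend on five variables, and a return imposes $d\ge6$ equations. By (T), almost every small perturbation in this family has no returns. Fix one.

*Construction of $h_0$.* On $\{V>s_0^2/2\}$, let $\pi(x)$ be the point where the orbit of $x$ meets the level set $\{V=s_0^2/2\}$. The map $\pi$ is smooth, and the kernel of its differential is spanned by $F_{k_0}$. By the two properties just obtained, $\pi$ embeds $\mathcal A$. So there is a smooth function $G$ on that level set with
$$G(\pi(x))=s^2-V(x)\qquad\text{for }x=x_s(\theta)\in\mathcal A .$$

Let $\Phi_t$ be the flow of a smooth vector field on $\mathbb R$ that has compact support in $(s_0^2,\infty)$ and equals $1$ on $[4s_0^2,\max\{s_2^2,\max_DV\}]$. Define
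$$h_0(x)=\Phi_{G(\pi(x))}(V(x)),$$
and put $h_0=V$ on $\{V\le s_0^2\}$. The two definitions agree on the overlap.

The function $G\circ\pi$ is constant along orbits, and each $\Phi_t$ has positive derivative. Thus $\nabla h_0\cdot F_{k_0}<0$ off the origin. Near $D[0,s_0]$ we have $h_0=V=V_0$. On $D[s_0,2s_0]$ we have $G\circ\pi=0$, so $h_0=V=s^2$. On $D[2s_0,s_2]$, both $V$ and $s^2$ lie in the interval where $\Phi$ acts by translation, so $h_0=V+G\circ\pi=s^2$. ∎

### E. Controllability within the level sets

On $D\setminus\{0\}$ we have $\nabla h_0\cdot\partial_\theta x_s=0$. Hence $\nabla h_0\cdot B(k_0-u_s)<0$, and in particular $B^\top\nabla h_0\ne0$ there. Put
$$\varepsilon_0=\min_{D[s_0/5,\,s_2]}\frac{-\nabla h_0\cdot F_{k_0}}{\|F_{k_0}\|}>0 .$$

Let $p(s,\theta)\in\mathbb R^d$ be smooth along $D$, with $\beta=B^\top p\ne0$ for $s>0$. For fixed $s>0$, treat $\theta$ as time and consider the constrained system
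$$\dot e=Ae+Bv,\qquad e\in E(s,\theta):=p(s,\theta)^\perp.\tag{5}$$
The inputs that keep $e$ in $E$ are exactly
$$v=K_1e+P_\beta\tilde v,\qquad K_1=-\frac{\beta\,(\dot p+A^\top p)^\top}{\|\beta\|^2},$$
where $P_\beta$ is the orthogonal projection onto $\beta^\perp$ and $\tilde v$ is free. So (5) is a periodic linear control system on $E$.

**Lemma 4.** One can choose $p$ so that (5) is controllable on $[0,T]$ for every $s\in(0,s_2]$, while $p-\nabla h_0$ is normal to $D$, vanishes on $D[0,s_0/2]$, and has norm less than $\varepsilon_0/5$.

*Proof.* Call $p$ *good at $s$* if the equations
$$\dot\psi=-A^\top\psi+a\,p,\qquad B^\top\psi=0\qquad\text{on }[0,T],\tag{6}$$
with a continuous scalar function $a$, force $\psi=0$.

*Good implies controllable.* If (5) is not controllable, the adjoint equation of $A+BK_1$ has a solution $\tilde\psi$ with $P_\beta B^\top\tilde\psi=0$ and $\tilde\psi(T)\notin\mathbb Rp(T)$. Then $B^\top\tilde\psi=b\beta$ for a smooth scalar function $b$. The vector $p$ solves the same adjoint equation. Therefore $\psi=\tilde\psi-bp$ is a nonzero solution of (6), with $a=-\dot b$.

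*Goodness is open.* Differentiating $B^\top\psi=0$ gives
$$a\beta=B^\top A^\top\psi.\tag{7}$$
Hence $|a|+\|\dot\psi\|\le C\|\psi\|$, where $C$ depends only on an upper bound for $\|p\|$ and a lower bound for $\|\beta\|$. Solutions with $\|\psi(0)\|=1$ are thus uniformly Lipschitz and bounded away from zero. By the Arzelà–Ascoli theorem and (7), a uniform limit of fields that are not good is not good, as long as $\beta$ stays away from zero. So goodness on a compact interval of $s$ persists under uniformly small changes of $p$.

*The core is good.* For $0<s\le s_0$, the field $p=\nabla h_0$ satisfies $p\cdot e=2s\operatorname{Re}(e^{-i\omega\theta}z(e))$. Equation (6) implies $\int a\,p\cdot e\,d\theta=0$ for the state $e$ of every smooth motion supported in $(0,T)$. By the definition of $z$, this means that
$$(1-d/d\theta)^{r-1}\big(a\,e^{-i\omega\theta}\big)=0$$
in the sense of distributions. So $a$ is a polynomial times $e^{(1+i\omega)\theta}$. Since $a$ is real, it vanishes. Controllability of $(A,B)$ then gives $\psi=0$.

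*Goodness can be arranged near any $s_*\in[s_0,s_2]$.* Choose $\theta_*\in(0,T)$ with $\dot f_{s_*}(\theta_*)\ne0$, so that $\partial_\theta x_s$ is not vertical there. At that point choose $v_*\ne0$ orthogonal to $\beta$. Since $TD\cap p^\perp=\mathbb R\,\partial_\theta x_s$, the vector $Bv_*$ is not tangent to $D$.

Hence there is a smooth field $\tilde p$, normal to $D$ and supported in $s>s_0/2$, with $\tilde p\cdot Bv_*\neq0$ at that point. The vectors $\beta$ and $B^\top\tilde p$ are then linearly independent on a closed rectangle $I\times J$ about $(s_*,\theta_*)$. We claim that
$$p_j=p+j^{-1/2}\sin(j\omega\theta)\,\tilde p$$
is good on $I$ for all large integers $j$.

Otherwise, a subsequence of normalized solutions $(\psi_j,a_j)$, taken at points of $I$, converges uniformly to a solution $(\psi,a)$ of (6) for $p$ and some $s\in I$. The limit $\psi$ vanishes nowhere. Write $\beta_j=B^\top p_j$. By (7), the functions $a_j\beta_j$ are uniformly Lipschitz.

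If $a\ne0$ somewhere in $J$, the directions $\beta_j/\|\beta_j\|$ are therefore uniformly Lipschitz on a fixed subinterval. This is impossible, because their derivatives there reach size $cj^{1/2}$. So $a=0$ on $J$. Controllability of $(A,B)$ now gives $\psi=0$ on $J$, a contradiction.

Finally, start from $p=\nabla h_0$, cover $[s_0,s_2]$ by finitely many intervals $I$, and perturb for one interval at a time. Take each perturbation small enough to preserve $\beta\neq0$, the linear independences, the norm bound, and goodness on $[s_0/2,s_0]$ and on the intervals already treated. ∎

### F. Stabilization of the disc

Fix $s_3\in(1,s_2)$ and let $D'=D[0,s_3]$.

**Lemma 5.** On a neighborhood of $D'$ there are smooth functions $S,U\ge0$ and smooth $\mathbb R^n$-valued maps $k_D,k_S$ such that:

(a) on $D$ we have $S=s^2$, $\nabla S=p$ and $k_D=u_s(\theta)$;

(b) $U$ is comparable to $\operatorname{dist}(x,D)^2$, and $\|\nabla U\|\le C\sqrt U$;

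(c) $\nabla S\cdot F_{k_D}=0$, $\ \nabla U\cdot F_{k_D}\le-cU$, and $\nabla S\cdot Bk_S=2S$;

(d) near $D[0,s_0/5]$ we have $S=|z|^2$ and $U=|w|_*^2$, and elsewhere $S>0$.

*Proof.* The bundle $E$ over $D\setminus\{0\}$ is orientable, and its base retracts to a circle, so it is trivial. In a smooth frame, (5) reads $\dot\xi=\hat A\xi+\hat B\tilde v$. The feedback $\tilde v=YQ^{-1}\xi$ has the strict Lyapunov function $\xi^\top Q^{-1}\xi$ exactly when
$$Q\succ0,\qquad \partial_\theta Q-\hat AQ-Q\hat A^\top-\hat BY-Y^\top\hat B^\top\succ0 .\tag{8}$$

By Lemma 4 and (LQ), (8) has a periodic solution for each $s$, and this solution remains valid for nearby $s$. For $s\le s_0/2$, the feedback $K_0$ leaves $E$ invariant, so $K_0$ and $V_0$ provide a solution. Condition (8) is convex in $(Q,Y)$ and contains no derivative in $s$. We may therefore patch these solutions with a partition of unity in $s$.

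Extend the resulting feedback and quadratic form from $E$ to $\mathbb R^d$. We obtain smooth $K(s,\theta)$ and $P(s,\theta)\succ0$, equal to $K_0$ and to the matrix of $V_0$ for $s\le s_0/4$. With $A_K=A+BK$, they satisfy
$$(\partial_\theta p+A_K^\top p)\cdot e=0,\qquad e^\top(\partial_\theta P+A_K^\top P+PA_K)e\le-c\|e\|^2\qquad(e\in E).\tag{9}$$

The tangential part of $p$ is the gradient of $s^2$ on $D$. So, on a tubular neighborhood, there is a smooth $S$ as in (a) that equals $|z|^2$ near $D[0,s_0/4]$. Extend $s$ off the disc by $s=\sqrt S$.

We first work near $D[s_0/6,s_3]$. By the implicit function theorem, the function
$$\theta\mapsto e^\top P(s,\theta)\,e,\qquad e=x-x_s(\theta),$$
has a smooth local minimizer $\theta(x)$ that extends the coordinate $\theta$ of $D$. Let $U$ be the minimum value, and from now on evaluate $e$ at $\theta(x)$. Then $e$ is smooth and vanishes on $D$, and $\|e\|\ge\operatorname{dist}(x,D)$. This gives (b). Since $S(x)=S(x_s(\theta))$, we also have $p\cdot e=O(\|e\|^2)$. So $e$ lies within $O(\|e\|^2)$ of $E$.

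Put $\tilde k=u_s(\theta)+Ke$. On $D$ we have $\nabla^2S\,\partial_\theta x_s=\partial_\theta p$. A Taylor expansion and (9) give
$$\nabla S\cdot F_{\tilde k}=(\partial_\theta p+A_K^\top p)\cdot e+O(\|e\|^2)=O(\|e\|^2).$$
Define
$$k_S=\frac{2S\,B^\top\nabla S}{\|B^\top\nabla S\|^2},\qquad k_D=\tilde k-\frac{\nabla S\cdot F_{\tilde k}}{2S}\,k_S .$$
Then (a) and the two equalities in (c) hold, and $k_D=\tilde k+O(\|e\|^2)$.

Along $F_{k_D}$ the value of $s$ is constant. Because $\theta(x)$ is a critical point, we may replace $\dot\theta$ by $1$ when differentiating $U$. This yields
$$\dot U=e^\top(\partial_\theta P+A_K^\top P+PA_K)e+O(\|e\|^3)\le-cU$$
on a sufficiently thin neighborhood.

Where $S=|z|^2$ and $s\le s_0/4$, the same formulas give $\omega\theta=\arg z$ and $e=(0,w)$. Hence $U=|w|_*^2$, $k_D=K_cx$ and $k_S=Lx$ there. These expressions extend smoothly over a neighborhood of $D[0,s_0/5]$ and satisfy (a)–(d). ∎

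### G. The global oscillator

*A common Lyapunov function.* For small $\rho>0$, let $\chi_\rho$ be a cutoff that equals $1$ within distance $\rho$ of $D'$ and vanishes beyond distance $3\rho$, with $\|\nabla\chi_\rho\|\le1/\rho$. Put
$$h=h_0+\chi_\rho\,(S+U-h_0).$$
The function $S+U-h_0$ vanishes on $D'$ and near $D[0,s_0/5]$. Its gradient on $D'$ is $p-\nabla h_0$. On the support of $\chi_\rho$, its gradient is therefore at most $\varepsilon_0/5+o(1)$ in norm, and its absolute value is at most $3\rho$ times this bound. Hence
$$\|\nabla(h-h_0)\|\le\tfrac45\varepsilon_0+o(1)\qquad(\rho\to0).$$
By the definition of $\varepsilon_0$, we can fix $\rho$ so that
$$\nabla h\cdot F_{k_0}<0\ \text{on }X\setminus\{0\},\qquad h=S+U\ \text{near }D'.\tag{10}$$

*A trapping region.* Let $\mathcal N=\{U\le\varepsilon^2,\ S\le s_3^2\}$, within the neighborhood of Lemma 5. These sets shrink to $D'$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that $\mathcal N$ is compact and, near $\mathcal N$, $h=S+U$ and $k_D$ is admissible.

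For small $\nu>0$, the feedback $k_\nu=k_D+\nu(1-S)k_S$ is also admissible near $\mathcal N$. By Lemma 5 and Young's inequality, it gives
$$\dot S=2\nu S(1-S),\qquad \dot U\le-cU+C\nu^2(1-S)^2,\tag{11}$$
with $c$ and $C$ independent of $\nu$. The boundary of $\mathcal N$ has two parts. For small $\nu$:

- where $U=\varepsilon^2$, the term $-cU$ dominates, so $\dot U<0$ and $\dot h<0$;
- where $S=s_3^2$, $\dot S$ is a fixed negative multiple of $\nu$ and $\dot U\le C\nu^2$, so $\dot S<0$ and $\dot h<0$.

Thus $F_{k_\nu}$ points strictly into $\mathcal N$, and it decreases $h$ on a neighborhood of $\partial\mathcal N$. Define
$$k=\chi k_\nu+(1-\chi)k_0,$$
where the cutoff $\chi$ equals $1$ near $\mathcal N$ and is supported sufficiently close to $\mathcal N$. This feedback is admissible. By (10), it strictly decreases $h$ on $X\setminus\operatorname{int}\mathcal N$.

*Parts 1 and 2.* Outside a compact set we have $k=k_0$. So all large sublevel sets of $V$ are forward invariant, and every solution exists for all $t\ge0$ and is safe. On $\Gamma$ we have $S=1$ and $k=k_D=f^{(r)}$, so $f$ is a solution.

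*The exceptional set.* On a sublevel set of $V$ with $\operatorname{int}\mathcal N$ removed, $\dot h$ is bounded above by a negative constant. Hence every solution enters $\operatorname{int}\mathcal N$ and stays there. By (11), either $S=0$ from then on, or $S\to1$ and $U\to0$.

Let $\Sigma$ be the set of initial states of the first kind. Its complement is open and contains $\Gamma$. By Lemma 5(d), $\Sigma\cap\operatorname{int}\mathcal N$ is a relatively open piece of the subspace $\{z=0\}$. Near any of its points, $\Sigma$ is the preimage of this piece under a time-$t$ map of the flow. So $\Sigma$ is a smooth submanifold of codimension two, closed in $X$.

*Part 3.* The set $\mathcal N_1=\mathcal N\cap\{S\ge1/2\}$ is a forward invariant neighborhood of $\Gamma$. On it, the function $\Lambda=U+(1-S)^2$ is comparable both to $\operatorname{dist}(x,\Gamma)^2$ and to $\|x-q(\theta(x))\|^2$. For small $\nu$, (11) gives $\dot\Lambda\le-\nu\Lambda$.

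The smooth function $\dot\theta-1$ vanishes on $\Gamma$, so it is $O(\sqrt\Lambda)$. Hence $\theta(x(t))-t$ converges to some $\Delta$, with error at most $Ce^{-\nu t/2}\sqrt{\Lambda(x(0))}$. This proves (4) on $\mathcal N_1$ with $\lambda=\nu/2$.

Solutions from a compact subset of $X\setminus\Sigma$ enter $\mathcal N_1$ within a bounded time. Outside $\mathcal N_1$, the distance to $\Gamma$ is bounded below. So (4) holds on every such subset, with a larger $C$. ∎
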